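# On the convergence of factorization methods for trust-region and regularised subproblems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dollar, Gould and Robinson used Taylor approximation and inverse iteration to make the factorization method for trust-region and regularisation subproblems globally and superlinearly convergent, even in the hard case. We give a short proof of this result. As in the original analysis, arithmetic is exact, and the hard-case rate requires inverse iteration to start from a vector with a component in the leftmost eigenspace. The signs of the third and fourth derivatives of powers of the secular function, previously obtained by induction and multivariate polynomial inequalities, are read off from two identities. One estimate then settles the easy case and another the hard case. Two degenerate cases of the original statements are corrected.

## 1 Introduction

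Let $H$ and $M$ be real symmetric $n\times n$ matrices with $M$ positive definite, let $c\in\mathbb R^n$, and write $\|x\|_M=\sqrt{x^TMx}$. For $\Delta>0$, $\sigma>0$ and $p>2$, we consider the trust-region subproblem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad q(x)=c^Tx+\tfrac12x^THx\quad\text{subject to}\quad\|x\|_M\le\Delta \tag{1.1}$$

and the regularisation subproblem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad r(x)=q(x)+\tfrac\sigma p\|x\|_M^p. \tag{1.2}$$

The methods of Gay [6] and Moré and Sorensen [9] search for the optimal multiplier by factorizing $H+\lambda M$ at trial values of $\lambda$. Dollar, Gould and Robinson [5] treat both problems in this way, adding high-order Taylor steps and a shifted Rayleigh-quotient step. Their main result is that convergence is then global and superlinear in every case.

In [5] this result is spread over several statements. We reprove them as follows, and combine them in Theorem 3.6. No result of [5] is assumed.

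| Subject | In [5] | Here |
|---|---|---|
| Optimality conditions for (1.2) | Theorem 2.3 | Theorem 2.2 |
| Signs of derivatives and Taylor bounds | Lemma 3.4, Corollary 3.5, Appendix B | Lemma 3.1, Corollary 3.2 |
| Convergence in the easy case | §3.3.5, §3.4.2, Theorems A.1–A.2 | Theorems 3.3 and A.1 |
| Convergence in the hard case | Lemma 3.8, Theorem 3.9 | Theorem 3.5 |

The hardest part of the original argument concerns the third and fourth derivatives. It proceeds by induction over the eigenvalues and leads to five polynomial inequalities in up to six variables. Their verification is sketched in [5, Appendix B], with the details left to a separate report [4]. We know of no shorter proof in the literature. For positive powers of the secular function, the signs also follow from a deep theorem of Kristiansen [8] (see [1, Theorems 1.1 and 2.1]), but that theorem does not address the negative powers used by the method. Our proof writes each derivative as a polynomial, with non-negative coefficients, in three sums of squares. It extends the classical Cauchy–Schwarz argument for the second derivative [2, 3, 11].

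The rest of the analysis shortens too. In the easy case, one inequality gives both convergence and its order, without the implicit function theorem. In the hard case, one two-sided bound replaces the separate proofs that the iterates are well defined, monotone and rapidly convergent.

Two degenerate cases of the statements in [5] are false, and are excluded here. The reciprocal of the norm of the solution can be affine in $\lambda$, so one inequality need not be strict (§3.1.1). Also, the hard-case iteration does not move if its damping factor and exponent both equal one (§3.3).

The optimality conditions are recalled in §2, the convergence proof occupies §3, and §4 comments on the admissible powers.

**Notation.** The eigenvalues of the pencil $(H,M)$ are $\lambda_1\le\dots\le\lambda_n$, with $M$-orthonormal eigenvectors $u_1,\dots,u_n$, and $c_i=u_i^Tc$. The eigenspace of $\lambda_1$ is $\mathcal E$, and $\rho_M(z)=z^THz/z^TMz$. We let $d$ be the smallest of $1$ and the non-zero differences $\lambda_i-\lambda_1$, and put $\lambda_{\rm S}=\max(0,-\lambda_1)$.

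## 2 Theoretical considerations

For $\lambda>-\lambda_1$, let $x(\lambda)=-(H+\lambda M)^{-1}c$. Expansion in the eigenvectors gives the secular function

$$\pi(\lambda)=\|x(\lambda)\|_M^2=\sum_{i=1}^n\frac{c_i^2}{(\lambda+\lambda_i)^2}. \tag{2.1}$$

The solutions of both subproblems are described by the conditions

$$(H+\lambda_*M)x_*=-c,\qquad H+\lambda_*M\ \text{ positive semi-definite}. \tag{2.2}$$

### 2.1 The trust-region problem

We quote the classical characterisation.

**Theorem 2.1** [6, 9]. *A feasible point $x_*$ is a global minimizer of (1.1) if and only if (2.2) holds for some $\lambda_*\ge0$ with $\lambda_*(\|x_*\|_M-\Delta)=0$.*

### 2.2 The regularisation problem

In the analogue for (1.2), necessity is due to [5] and sufficiency to Hsia, Sheu and Yuan [7]. The proof below combines the convexity argument of [7] with the comparison of points of equal norm used in [5, 9].

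**Theorem 2.2.** *A point $x_*$ is a global minimizer of (1.2) if and only if (2.2) holds with $\lambda_*=\sigma\|x_*\|_M^{p-2}$. It is the only one if $H+\lambda_*M$ is positive definite.*

**Proof.** The equation in (2.2) says that $\nabla r(x_*)=0$, so we may assume it. Put $h(s)=\frac\sigma ps^{p/2}$, $s=\|x\|_M^2$ and $s_*=\|x_*\|_M^2$. Since $h'(s_*)=\frac12\lambda_*$,

$$r(x)-r(x_*)=\tfrac12(x-x_*)^T(H+\lambda_*M)(x-x_*)+\big[h(s)-h(s_*)-h'(s_*)(s-s_*)\big].$$

The bracket is non-negative because $h$ is convex. This gives sufficiency and uniqueness.

For necessity, take $x=x_*+tu_1$ and let $a=u_1^TMx_*$. The first term is $\frac12t^2(\lambda_1+\lambda_*)$, and $s-s_*=2at+t^2$. If $a\ne0$, the bracket vanishes at $t=-2a$. If $a=0$, it is $o(t^2)$ as $t\to0$. In either case, minimality forces $\lambda_1+\lambda_*\ge0$. □

### 2.3 The easy and hard cases

Set $\Delta(\lambda)=\Delta$ for (1.1) and $\Delta(\lambda)=(\lambda/\sigma)^{1/(p-2)}$ for (1.2). This function is smooth, positive and non-decreasing for $\lambda>0$. By the theorems above, $\lambda_*\ge\lambda_{\rm S}$, and a value greater than $\lambda_{\rm S}$ is an optimal multiplier exactly when it solves

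$$\|x(\lambda)\|_M=\Delta(\lambda). \tag{2.3}$$

There are three possibilities.

* In the *easy case*, (2.3) has a root $\lambda_*>\lambda_{\rm S}$. Then $c\ne0$, and the root is unique by (2.1).
* In the *interior case*, there is no such root and $\lambda_1>0$. Equivalently, $H$ is positive definite and $\|x(0)\|_M\le\Delta(0)$. Then $\lambda_*=0$ and $x_*=x(0)$.
* In the *hard case*, there is no such root and $\lambda_1\le0$. Then $\lambda_*=\lambda_{\rm S}=-\lambda_1$.

As in [3, 5], we write

$$\mathcal N=(-\infty,\lambda_{\rm S}],\qquad\mathcal L=(\lambda_{\rm S},\lambda_*],\qquad\mathcal G=(\lambda_*,\infty).$$

One attempted Cholesky factorization of $H+\lambda M$ locates any $\lambda>0$. If it fails, then $\lambda\in\mathcal N$. Otherwise $\lambda\in\mathcal L$ when $\|x(\lambda)\|_M\ge\Delta(\lambda)$, and $\lambda\in\mathcal G$ when not.

## 3 Algorithmic considerations

### 3.1 Powers of the secular function

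In this subsection we suppose that $c\ne0$. (If $c=0$, positive powers of $\pi$ vanish and negative powers are undefined.) For $\beta\ne0$, let

$$f(\lambda)=\frac1\beta\|x(\lambda)\|_M^\beta .$$

Division by $\beta$ lets us treat positive and negative powers together. The relevant ranges of $\beta$ are

$$\mathcal B_0=\mathbb R,\qquad\mathcal B_1=[-1,\infty),\qquad\mathcal B_2=[-\tfrac23,\infty),\qquad\mathcal B_3=[-\tfrac25,\infty),$$

with $\beta=0$ always excluded.

#### 3.1.1 Derivatives

**Lemma 3.1.** *Let $c\ne0$, $\lambda>-\lambda_1$, $k\in\{0,1,2,3\}$ and $\beta\in\mathcal B_k$. Then*

$$(-1)^{k+1}f^{(k+1)}(\lambda)\ge0 .$$

*The inequality is strict unless $k=1$, $\beta=-1$ and all $\lambda_i$ with $c_i\neq0$ coincide.*

**Proof.** Define

$$\omega_i=\frac{c_i^2}{(\lambda+\lambda_i)^2\pi(\lambda)},\qquad a=\sum_i\frac{\omega_i}{\lambda+\lambda_i},\qquad t_i=\frac1{a(\lambda+\lambda_i)},\qquad m_j=\sum_i\omega_it_i^j .$$

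Then $\omega_i\ge0$, $a>0$, $t_i>0$ and $m_0=m_1=1$. For small $s$, (2.1) gives

$$\frac{\pi(\lambda-s/a)}{\pi(\lambda)}=\sum_i\frac{\omega_i}{(1-st_i)^2}=1+2s+3m_2s^2+4m_3s^3+5m_4s^4+\cdots .$$

Raise this to the power $\beta/2$ by the binomial series and compare coefficients of $s^j$. The result is $(-1)^jf^{(j)}(\lambda)=a^j\pi(\lambda)^{\beta/2}P_j$, where $P_1=1$ and

$$\begin{aligned}
P_2&=3m_2+(\beta-2),\\
P_3&=12m_3+9(\beta-2)m_2+(\beta-2)(\beta-4),\\
P_4&=60m_4+(\beta-2)(48m_3+27m_2^2)+18(\beta-2)(\beta-4)m_2+(\beta-2)(\beta-4)(\beta-6).
\end{aligned}$$

Now introduce the three non-negative numbers

$$v=\sum_i\omega_i(t_i-1)^2,\qquad y=\sum_i\omega_it_i(t_i-m_2)^2,\qquad w=\sum_i\omega_it_i^2(t_i-m_2)^2 .$$

Expanding the squares shows that

$$m_2=1+v,\qquad m_3=m_2^2+y,\qquad m_4=m_2^3+2m_2y+w .$$

On substitution we find $P_2=3v+(\beta+1)$,

$$P_3=12y+12v^2+3(3\beta+2)v+(\beta+1)(\beta+2), \tag{3.1}$$

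and

$$\begin{aligned}P_4={}&60w+24(5v+2\beta+1)y+60v^3+15(5\beta+2)v^2\\&+6(\beta+1)(3\beta+4)v+(\beta+1)(\beta+2)(\beta+3).\end{aligned} \tag{3.2}$$

For $\beta\in\mathcal B_k$, every term of $P_{k+1}$ is non-negative, and the last is positive unless $k=1$ and $\beta=-1$. In that case $P_2=3v$, which vanishes only if all $\lambda_i$ with $c_i\ne0$ coincide. □

The exception is not recorded in [5, Lemma 3.4], but it is unavoidable, since $1/\|x(\lambda)\|_M$ is then affine. The inequalities $v,y,w\ge0$ are instances of the classical Stieltjes conditions on the moments of a measure on $[0,\infty)$.

#### 3.1.2 Taylor series approximations

Let $f_k(\delta)$ be the Taylor polynomial of degree $k$ for $f(\mu+\delta)$ about $\delta=0$.

**Corollary 3.2.** *Let $c\ne0$, $k\in\{1,2,3\}$ and $\beta\in\mathcal B_k$, and let $\mu$ and $\mu+\delta$ exceed $-\lambda_1$.*

*(i) If $\delta>0$, then $f(\mu+\delta)\ge f_k(\delta)$ for $k=1,3$, and $f(\mu+\delta)\le f_k(\delta)$ for $k=2$.*

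*(ii) If $\delta<0$, then $f(\mu+\delta)\ge f_k(\delta)\ge\dots\ge f_1(\delta)$.*

*The inequalities are strict outside the exceptional case of Lemma 3.1.*

**Proof.** The remainder is $f^{(k+1)}(\xi)\delta^{k+1}/(k+1)!$ for some $\xi$ between $\mu$ and $\mu+\delta$, and $f_j(\delta)-f_{j-1}(\delta)=f^{(j)}(\mu)\delta^j/j!$. Since the sets $\mathcal B_j$ are nested, Lemma 3.1 gives the sign of each. □

Multiplication by $\beta$ recovers all the bounds of [5, Corollary 3.5]. When $\beta=2$, the derivatives of every order alternate in sign by (2.1), so the same argument applies to every degree.

### 3.2 Improving an estimate in $\mathcal L$

Suppose that we are in the easy case. The function $g(\lambda)=\Delta(\lambda)^\beta/\beta$ is non-decreasing for either sign of $\beta$. Hence $F=f-g$ satisfies $F'<0$ on $(\lambda_{\rm S},\infty)$, and $F(\lambda_*)=0$. The Taylor step of [5] from $\mu$ finds a root of

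$$F_k(\lambda)=f_k(\lambda-\mu)-g(\lambda).$$

Let $\mu\in\mathcal L$, $k\in\{1,3\}$ and $\beta\in\mathcal B_k$. Then $F_k(\mu)=F(\mu)\ge0$, and $F_k\le F$ on $[\mu,\infty)$ by Corollary 3.2. Thus $F_k$ has a root in $[\mu,\lambda_*]$ and none beyond $\lambda_*$. Let $T_{k,\beta}(\mu)$ be any root in this interval, for instance the largest. The use of derivative signs to obtain monotone iterations is classical [12].

**Theorem 3.3.** *In the easy case, let $k\in\{1,3\}$, $\beta\in\mathcal B_k$ and $\mu_0\in\mathcal L$, and suppose that $T_{k,\beta}(\mu_j)\le\mu_{j+1}\le\lambda_*$ for all $j\ge 0$. Then $\mu_j$ converges monotonically to $\lambda_*$, and there is a constant $C$ such that*

$$\lambda_*-\mu_{j+1}\le C(\lambda_*-\mu_j)^{k+1}\quad\text{for all }j\ge0 .$$

**Proof.** On $[\mu_0,\lambda_*]$, let $b>0$ be the minimum of $-F'$, and let $K$ be the maximum of $|f^{(k+1)}|/(k+1)!$. With $\nu=T_{k,\beta}(\mu_j)$, the mean-value and Taylor theorems give

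$$b(\lambda_*-\mu_{j+1})\le b(\lambda_*-\nu)\le F(\nu)=F(\nu)-F_k(\nu)\le K(\mu_{j+1}-\mu_j)^{k+1}.$$

The sequence is non-decreasing and bounded, so the right-hand side tends to zero and $\mu_j\to\lambda_*$. Since $\mu_{j+1}-\mu_j\le\lambda_*-\mu_j$, the rate follows with $C=K/b$. □

For $\beta=2$, the proof holds for every odd $k$. Taylor steps from $\mu\in\mathcal G$ also underestimate $\lambda_*$. Indeed, if $k\in\{1,2,3\}$ and $\beta\in\mathcal B_k$, Corollary 3.2(ii) shows that any root $\nu\in(\lambda_{\rm S},\mu)$ of $F_k$ has $F(\nu)\ge0$, and so lies in $\mathcal L$. Appendix A gives the local rate when $g$ is approximated as well.

### 3.3 Convergence in the hard case

Fix $\theta_{\min},\kappa\in(0,1]$ and a positive integer $\ell_{\max}$. The following is one iteration of [5, Algorithm 3.2].

> **Algorithm 3.1: Shifted Rayleigh-quotient step**
>
> The input is $\mu>-\lambda_1$ and $z\neq0$.
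>
> Choose an integer $\ell\in[1,\ell_{\max}]$, and reals $\theta\in[\theta_{\min},1]$ and $\gamma\in[1,2\ell-\kappa]$.
>
> Let $z_+$ be $[(H+\mu M)^{-1}M]^\ell z$, scaled to unit $M$-norm.
>
> Set $\mu_+=-\rho_M(z_+)+\theta\,(\mu+\rho_M(z_+))^\gamma$.

For $z=\sum_i\xi_iu_i$ not $M$-orthogonal to $\mathcal E$, define

$$\psi(z)=\sum_i(\lambda_i-\lambda_1)\xi_i^2\Big/\sum_{i:\lambda_i=\lambda_1}\xi_i^2 .$$

This is a weighted form of the squared tangent used in the standard analysis of inverse iteration [10, Chapter 4]. It is unchanged by scaling $z$. Extending the sum in the denominator to all $i$ shows that $0\le\rho_M(z)-\lambda_1\le\psi(z)$.

**Lemma 3.4.** *Suppose that $z$ is not $M$-orthogonal to $\mathcal E$ and that $\psi(z)\le\Psi$. Then the same is true of $z_+$. Moreover, let $\epsilon_*\in(0,\frac15]$ satisfy*

$$\Psi d^{-2\ell_{\max}}\epsilon_*^{\kappa}\le\tfrac12\theta_{\min}. \tag{3.3}$$

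*If $\epsilon=\mu+\lambda_1\in(0,\epsilon_*]$, then*

$$\tfrac12\theta\epsilon^\gamma\le\mu_++\lambda_1\le\theta\epsilon^\gamma. \tag{3.4}$$

**Proof.** Up to a common factor, each inverse iteration multiplies $\xi_i$ by $\epsilon/(\epsilon+\lambda_i-\lambda_1)$. This equals one if $\lambda_i=\lambda_1$, and is at most $\min(1,\epsilon/d)$ otherwise. So, for every $\epsilon>0$,

$$\psi(z_+)\le\min(1,\epsilon/d)^{2\ell}\,\Psi ,$$

which proves the first claim.

Now let $\epsilon\le\epsilon_*$ and $\eta=\rho_M(z_+)-\lambda_1$. Since $2\ell\ge\gamma+\kappa$, (3.3) gives

$$0\le\eta\le\Psi d^{-2\ell_{\max}}\epsilon^{\kappa}\epsilon^\gamma\le\tfrac12\theta\epsilon^\gamma .$$

By definition, $\mu_++\lambda_1=\theta(\epsilon+\eta)^\gamma-\eta$, and the lower bound follows. For the upper bound, note that $\epsilon+\eta\le\frac32\epsilon<1/\mathrm e$. On $(0,1/\mathrm e]$ the derivative of $t\mapsto\theta t^\gamma$ is at most $\gamma\mathrm e^{1-\gamma}\le1$. Hence $\theta(\epsilon+\eta)^\gamma\le\theta\epsilon^\gamma+\eta$. □

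**Theorem 3.5.** *Suppose that $z_0$ is not $M$-orthogonal to $\mathcal E$, and take $\epsilon_*$ as in Lemma 3.4 with $\Psi=\psi(z_0)$. Generate $(\mu_j,z_j)$ by repeating Algorithm 3.1 with parameters $\ell_j,\theta_j,\gamma_j$, and let $\epsilon_j=\mu_j+\lambda_1$. If $0<\epsilon_0\le\epsilon_*$, then*

$$\tfrac12\theta_j\epsilon_j^{\gamma_j}\le\epsilon_{j+1}\le\theta_j\epsilon_j^{\gamma_j}\quad\text{for all }j\ge0. \tag{3.5}$$

*Consequently:*

*(i) $-\lambda_1<\mu_{j+1}\le\mu_j$, and the decrease is strict if $\theta_j<1$ or $\gamma_j>1$;*

*(ii) if $\gamma_j=\bar\gamma>1$ for all large $j$, then $\mu_j\to-\lambda_1$ with Q-order exactly $\bar\gamma$;*

*(iii) if $\gamma_j=1$ for all large $j$, then $\mu_j\to-\lambda_1$ provided that $\prod_j\theta_j=0$, and the rate is Q-linear if $\limsup_j\theta_j<1$.*

**Proof.** By Lemma 3.4, the conditions $\psi(z_j)\le\Psi$ and $0<\epsilon_j\le\epsilon_*$ imply (3.5), and so pass from $j$ to $j+1$. Statements (i)–(iii) follow from (3.5), since $\epsilon_j\le\frac15$ and $\theta_{\min}\le\theta_j\le1$. □

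This gives Lemma 3.8 and Theorem 3.9 of [5], with explicit constants and for any multiplicity of $\lambda_1$. The hypotheses correspond as follows.

* The condition on $z_0$ is that of [5, Lemma 3.7], on which both results rest.
* In [5, Theorem 3.9], $\ell_j$ is eventually constant and hence bounded. The proof of [5, Lemma 3.8] allows unbounded $\ell_j$ only when $d=1$. So does ours, as $\ell_{\max}$ then drops out of (3.3).
* The rate inequality proved in [5], $\epsilon_{j+1}=O(\epsilon_j^{\bar\gamma})$, follows from (3.5) for every $\bar\gamma\ge1$. Convergence when $\bar\gamma=1$ needs a proviso such as that in (iii), because $\theta=\gamma=1$ gives $\mu_+=\mu$.

### 3.4 Global convergence

It remains to place the two iterations inside the usual bracketing scheme [5, 6, 9]. To *try* a value $\lambda\in(\lambda_{\rm L},\lambda_{\rm U})$, we locate it as in §2.3. If $\lambda\in\mathcal N$, we set $\lambda_{\rm L}\leftarrow\lambda$. If $\lambda\in\mathcal G$, we set $\lambda_{\rm U}\leftarrow\lambda$. If $\lambda\in\mathcal L$, we go to Step 2 below with $\mu_0=\lambda$.

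> **Algorithm 3.2: Find the optimal multiplier**
>
> The input is $\bar\gamma>1$, $z\ne0$, $\lambda_{\rm L}\in[0,\lambda_{\rm S}]$ and $\lambda_{\rm U}\in\mathcal G$.
>
> **Step 0.** If $H$ is positive definite and $\|x(0)\|_M\le\Delta(0)$, stop with $x(0)$.
>
> **Step 1.** Repeat the following pass.
>
> (a) Apply Algorithm 3.1 to $(\lambda_{\rm U},z)$ with $\gamma\ge\bar\gamma$, and set $z\leftarrow z_+$. Try $\mu_+$ if it lies in $(\lambda_{\rm L},\lambda_{\rm U})$.
>
> (b) Optionally, set $\lambda_{\rm L}\leftarrow\max(\lambda_{\rm L},-\rho_M(z))$ and try finitely many other points, such as Taylor estimates from $\mathcal G$.
>
> (c) Try $\frac12(\lambda_{\rm L}+\lambda_{\rm U})$.
>
> **Step 2.** For $j\ge0$, set $\mu_{j+1}=\max\big(T_{1,-1}(\mu_j),\,T_{3,2}(\mu_j),\,T_{3,-2/5}(\mu_j)\big)$.

One may always start with $\lambda_{\rm L}=0$ and find $\lambda_{\rm U}$ by doubling. Any $\bar\gamma>1$ is available if $2\ell_{\max}\ge\bar\gamma+\kappa$. Step 2 is the update of [5, §3.3.5 and §3.4.2].

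**Theorem 3.6.** *Apply Algorithm 3.2 to (1.1) or (1.2) in exact arithmetic.*

*(i) In the interior case, it stops at Step 0 with the solution.*

*(ii) In the easy case, it reaches Step 2 after finitely many passes, and $\mu_j$ converges monotonically to $\lambda_*$ with Q-order at least four.*

*(iii) In the hard case, the values of $\lambda_{\rm U}$ at the start of successive passes decrease to $\lambda_*$. If the initial $z$ is not $M$-orthogonal to $\mathcal E$, they do so with Q-order at least $\bar\gamma$.*

**Proof.** Statement (i) was noted in §2.3. Throughout Step 1,

$$0\le\lambda_{\rm L}\le\lambda_{\rm S}\le\lambda_*<\lambda_{\rm U},$$

and each completed pass at least halves $\lambda_{\rm U}-\lambda_{\rm L}$.

In the easy case, this width cannot fall below $\lambda_*-\lambda_{\rm S}>0$, so Step 1 ends. Each of the three values in Step 2 lies in $[\mu_j,\lambda_*]$, and Theorem 3.3 with $k=3$ gives (ii).

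In the hard case, $\mathcal L$ is empty, so Step 1 continues and $\epsilon=\lambda_{\rm U}+\lambda_1$ decreases to zero. Suppose that the initial $z$ is not $M$-orthogonal to $\mathcal E$, and let $\Psi$ be the initial value of $\psi(z)$. The first part of Lemma 3.4 holds for every shift, so $\psi(z)\le\Psi$ throughout. Once $\epsilon\le\epsilon_*$, (3.4) gives

$$\lambda_*<\mu_+\le\lambda_*+\epsilon^{\bar\gamma}<\lambda_{\rm U}.$$

Thus $\mu_+$ is tried and becomes the new $\lambda_{\rm U}$. The rest of the pass can only reduce $\lambda_{\rm U}$, so the next error is at most $\epsilon^{\bar\gamma}$. □

The proof is unchanged if (c) is replaced by any choice of trial point that shrinks the interval by a fixed factor.

The iterates also supply approximate minimizers. In the easy case, $x(\mu_j)-x_*=O(\lambda_*-\mu_j)$ because $x(\lambda)$ is smooth. In the hard case, with $z$ as in (iii), let $\mu$ be the value of $\lambda_{\rm U}$ at the start of a pass. Choose $\alpha$ so that $x=x(\mu)+\alpha z_+$ has $M$-norm $\Delta(\mu)$. Then $|\alpha|\le2\Delta(\mu)$ and $\psi(z_+)=O(\epsilon^2)$, so

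$$(H+\mu M)x+c=\alpha(H+\mu M)z_+=O(\epsilon).$$

The pair $(x,\mu)$ satisfies the remaining optimality conditions exactly.

## 4 Comments and conclusions

The convergence theory of [5] rests on the identities (3.1)–(3.2), the inequality in the proof of Theorem 3.3 and the bound (3.4). We have not considered rounding errors or the practical switching rules of the accompanying software.

The identities also account for the constants $-\frac23$ and $-\frac25$. They are the points at which the coefficients $3\beta+2$ and $5\beta+2$ change sign, and neither is best possible.

For the third derivative, $P_3-12y$ is a quadratic in $v$ with discriminant $3(11\beta+10)(\beta-2)$. Hence $P_3\ge0$ for $-\frac{10}{11}\le\beta<0$. This limit is sharp. If $\beta<-\frac{10}{11}$, the quadratic is negative at $v_0=-(3\beta+2)/8>0$. Take

$$M=I,\qquad H=\operatorname{diag}(0,L),\qquad c=\big(1,\ (1+L)\sqrt{v_0}\big)^T,\qquad\lambda=1 .$$

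As $L\to\infty$ we have $(t_1,t_2)\to(1+v_0,0)$, $v\to v_0$ and $y\to0$, so $P_3$ is eventually negative.

For the fourth derivative, (3.2) gives $P_4>v\,(60v^2-\frac{15}2v+\frac{15}2)\ge0$ whenever $\beta\ge-\frac12$. The cubic step in Theorem 3.3 may therefore be used with any non-zero $\beta\ge-\frac12$.

## Appendix A

Theorems A.1 and A.2 of [5] give local rates for general scalar equations, without sign conditions. They are not needed for Theorem 3.6, but one argument proves both.

Let $\phi\in C^{m+1}$ with $m\ge1$, let $\chi\in C^1$, and let $\phi_m(\lambda;\mu)$ be the Taylor polynomial of degree $m$ for $\phi(\lambda)$ about $\mu$. Consider either of the models

* $E(\lambda;\mu)=\phi_m(\lambda;\mu)-\chi(\lambda)$, with $k=m$; or
* $E(\lambda;\mu)=\phi_m(\lambda;\mu)-\chi_\ell(\lambda;\mu)$, with $k=\min(m,\ell)$, where $\ell\ge1$, $\chi\in C^{\ell+1}$ and $\chi_\ell$ is the corresponding Taylor polynomial.

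**Theorem A.1.** *Let $\lambda_*$ be a simple root of $\phi-\chi$. For all $\mu$ sufficiently close to $\lambda_*$, the model $E(\cdot\,;\mu)$ has a unique real root $\nu$ nearest to $\mu$, and $|\nu-\lambda_*|=O(|\mu-\lambda_*|^{k+1})$.*

**Proof.** The derivative $\partial E/\partial\lambda$ is jointly continuous, and equals $\phi'(\lambda_*)-\chi'(\lambda_*)\ne0$ at $(\lambda_*;\lambda_*)$. So there are $b,R>0$ such that $|\partial E/\partial\lambda|\ge b$ whenever $\lambda$ and $\mu$ are within $R$ of $\lambda_*$. For such $\mu$, Taylor's theorem gives $|E(\lambda_*;\mu)|\le K|\mu-\lambda_*|^{k+1}$ with $K$ constant.

Hence, for $\mu$ close to $\lambda_*$, the model has exactly one root $\nu$ within $R$ of $\lambda_*$, and $|\nu-\lambda_*|\le(K/b)|\mu-\lambda_*|^{k+1}$. Once $\mu$ and $\nu$ are both within $R/3$ of $\lambda_*$, every other root is farther from $\mu$ than $\nu$ is. □
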